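# Limits of Convexification by Additive Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized empirical risk with variable labels can be convexified by writing it as a sum and replacing every summand by its convex envelope. Shcherbatyi and Andres do so with one label per summand. We determine how much can be gained from any other decomposition with up to $k$ labels per summand. For the logistic and the hinge loss, L2 regularization with constant $C$, and features in the unit ball, the worst-case gap of the best decomposition is $\Theta(C\min\{1,\sqrt{C/k},C/\sqrt k\})$. As $C/k\to\infty$, it is asymptotically that of the trivial bound zero. For L1 regularization with $m$ features and fixed $C\ge8$, it is $\Theta(\min\{1,\sqrt{\ln(m)/k}\})$. The lower bounds need no complexity assumption, allow arbitrary continuous summands, and hold with $k$ proportional to the number of data points.

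## 1 Introduction

We ask how tight a sum of convex envelopes can be. Fix a set $S$ of $n$ elements, *feature vectors* $x_s\in\mathbb R^m$, a constant $C>0$, a *regularization function* $\omega$ and a *loss* $\ell$ from Tab. 1. For $\theta\in\mathbb R^m$ and $y\in\{0,1\}^S$, let

$$\phi(\theta,y):=\omega(\theta)+\frac Cn\sum_{s\in S}\ell\big((2y_s-1)\langle x_s,\theta\rangle\big).$$

We consider two settings:

- **L2:** $\omega=\frac12\|\cdot\|_2^2$ and $\|x_s\|_2\le1$.
- **L1:** $\omega=\|\cdot\|_1$ and $\|x_s\|_\infty\le1$.

| Loss | $\ell(r)$ |
|---|---|
| Logistic | $\ln(1+e^{-r})$ |
| Hinge | $\max\{0,1-r\}$ |
| Squared hinge | $\max\{0,1-r\}^2$ |

*Table 1: Losses. Unless stated otherwise, $\ell$ is one of the first two.*

Shcherbatyi and Andres (2016) make the minimization of $\phi$ under label constraints accessible to convex mixed integer programming. They split $\phi$ into summands with one label each and add the tightest convex extensions of these summands. They leave open how tightness should be balanced against cost.

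Their construction can be tightened by splitting $\phi$ more cleverly, or by admitting more labels per summand. We allow both. For a function $d$ of $(\theta,y)$, let $d^{**}$ denote its *convex envelope*. Its value at a point is the infimum of $\sum_i\lambda_i d(\theta^i,y^i)$ over all finite convex combinations $\sum_i\lambda_i(\theta^i,y^i)$ equal to that point.

**Definition 1.** A *$k$-local decomposition* is a finite family of sets $T_j\subseteq S$ with $|T_j|\le k$ and continuous functions $d_j:\mathbb R^m\times\{0,1\}^{T_j}\to\mathbb R$ such that $\phi(\theta,y)=\sum_jd_j(\theta,y_{T_j})$ on $\mathbb R^m\times\{0,1\}^S$. The function $\psi:=\sum_jd_j^{**}$ is called a *$k$-local relaxation*.

If the summands are non-negative and convex in $\theta$, then $\psi$ is a convex extension of $\phi$. Our upper bounds use such summands. Our lower bounds require neither property.

We measure tightness by the bounds that $\psi$ supplies. A *partial labeling* $\xi\in\{0,1,*\}^S$ fixes $y_s=\xi_s$ wherever $\xi_s\ne*$ and so defines a face $F_\xi$ of $[0,1]^S$. It describes a semi-supervised problem, or a node of a branch-and-bound tree. Let $\mathrm{opt}(\xi)$ be the minimum of $\phi$ subject to $\xi$, and let

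$$\mathrm{gap}(\psi):=\max_\xi\Big(\mathrm{opt}(\xi)-\inf_{\mathbb R^m\times F_\xi}\psi\Big).$$

The tightest convex extension $\phi^{**}$ has gap zero. Hence $\mathrm{gap}(\psi)\le\sup(\phi^{**}-\psi)$. The zero function has gap at most $C\ell(0)$. The limit of the method is

$$\Gamma:=\sup_{\text{data sets}}\ \ \inf_{\psi\ k\text{-local}}\ \mathrm{gap}(\psi).$$

We write $\Gamma_2(C,k)$ for the L2 setting in arbitrary dimension and $\Gamma_1(C,k,m)$ for the L1 setting in dimension $m$.

### 1.1 Contribution

In Section 3, we bound the gap of the decomposition that averages over all $k$-tuples of points. For $k=1$, this is the decomposition of Shcherbatyi and Andres. The bound is the usual error of estimating a risk from $k$ samples.

In Section 4, we prove our main results: in the worst case, no decomposition avoids this statistical error.

- For L2 regularization, we determine $\Gamma_2(C,k)$ up to an absolute constant for all $C$ and $k$, and asymptotically exactly as $C/k\to\infty$ (Theorem 8).
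- For L1 regularization, we determine the dependence of $\Gamma_1$ on $k$ and $m$ (Theorem 9).
- Three distinct feature vectors already force a gap of order $k^{-1/2}$ at almost every partial labeling. The maximum of exponentially many relaxations still has such a gap (Theorem 7).

## 2 Related Work

### 2.1 Sums of Convex Envelopes

Luedtke et al. (2012) and Boland et al. (2017) compare the convex hull of a bilinear function with one particular sum of envelopes, the McCormick relaxation. The worst-case ratio is $\Theta(\sqrt n)$. Du (2026) finds sharp recovery factors for sums of concave closures of submodular terms in at most four variables. We know of no earlier tight bound over all decompositions of growing arity.

Averaging over groups of $k$ terms is known in stochastic programming (Mak et al., 1999; Sandıkçı et al., 2013). Section 3 combines this idea with standard Rademacher bounds (Bartlett and Mendelson, 2002). Zhang and Jiang (2026) show that moving arbitrary functions between summands closes the duality gap of any single problem. We allow the same freedom, but one relaxation must serve all partial labelings.

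Pelleriti and Pokutta (2026) use bounded independence to prove exponential lower bounds on the size of linear and semidefinite formulations. Our model is different in that it restricts neither the size nor the representation of the summands.

### 2.2 Learning with Constrained Labels

Branch-and-bound over partial labelings is applied to semi-supervised support vector machines by Chapelle et al. (2006) and, with semidefinite bounds, by Piccialli et al. (2023). Semidefinite relaxations couple all labels and fall outside Definition 1.

### 2.3 Locally Consistent Distributions

Our lower bounds use locally consistent distributions, as in the hierarchy of Sherali and Adams (1990). Charikar et al. (2009) obtain such distributions by Gaussian rounding of locally Euclidean metrics. Blekherman et al. (2022) obtain locally positive semidefinite matrices from restricted isometries. We apply these ideas to the *instance*: the Gaussian variables decide which points are labeled, and they are locally correlated with the classifier. The conditioning step in the proof of Theorem 7 is from Göös et al. (2016).

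## 3 Uniform Decompositions

For $\tau\in S^k$, let

$$\phi_\tau(\theta,y):=\omega(\theta)+\frac Ck\sum_{i=1}^k\ell\big((2y_{\tau_i}-1)\langle x_{\tau_i},\theta\rangle\big),\qquad \psi_k:=\frac1{n^k}\sum_{\tau\in S^k}\phi_\tau^{**}.$$

Then $\psi_k$ is a $k$-local relaxation and a convex extension of $\phi$. Define the *sampling error*

$$\rho_N:=\frac{2C\min\{C,\sqrt{2C}\}}{\sqrt N}\quad\text{(L2)},\qquad\qquad \rho_N:=2C^2\sqrt{\frac{2\ln(2m)}N}\quad\text{(L1)}.$$

**Lemma 2.** Let $(x_i,h_i)$, $i\le N$, be i.i.d., with $x_i$ bounded as in the respective setting and $h_i$ from a finite set of 1-Lipschitz functions. Let $f_N(\theta):=\omega(\theta)+\frac CN\sum_ih_i(\langle x_i,\theta\rangle)$ and $f:=\mathbb Ef_N$.

(a) If $h_i\ge0$ and $h_i(0)\le1$, then $\min f-\mathbb E\min f_N\le\rho_N$.

(b) In the L2 setting, $\min f-\mathbb E\min f_N\le2C^2/\sqrt N$ always holds, also when an affine function is added to $\omega$.

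**Theorem 3.** In both settings, $\mathrm{gap}(\psi_k)\le\min\{C\ell(0),\rho_k\}$. In the L2 setting, moreover, $\phi^{**}-\psi_k\le2C^2/\sqrt k$ on all of $\mathbb R^m\times[0,1]^S$.

We work from the definition of the envelope, because the formula in Section 3 of Shcherbatyi and Andres, which admits only $n+1$ labelings, can overestimate it. For $d(\theta,y)=|\theta-(y_1\oplus y_2)|$ at $\theta=y_1=y_2=\frac12$, the formula gives $\frac12$ while the envelope is $0$. Their results for one label are unaffected.

## 4 Arbitrary Decompositions

Let $y^\xi$ be the center of $F_\xi$. Let $\chi_s:=1$ if $\xi_s=*$, and $\chi_s:=-1$ otherwise. Under the *standard distribution* $\pi_0$, the $\xi_s$ are independent and equal $0,1,*$ with probabilities $\frac14,\frac14,\frac12$. Define the even functions

$$\mu(r):=\tfrac34\ell(|r|)+\tfrac14\ell(-|r|),\qquad \beta(r):=\tfrac14\big(\ell(-|r|)-\ell(|r|)\big).$$

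Here $\mu(r)$ is the expected loss under $\pi_0$ of a point with score $r$, when free labels are chosen optimally. For the logistic and the hinge loss, $\mu$ is 1-Lipschitz and convex on $[0,\infty)$, and the right derivatives satisfy

$$\mu'(r)\le-\tfrac14+\tfrac r2,\qquad \tfrac14\le\beta'(r)\le\tfrac12\qquad(r\ge0).\tag{1}$$

**Definition 4.** Let $\pi$ be a distribution of partial labelings. A *local coupling for $\pi$* assigns to every $T\subseteq S$ with $|T|\le k$ a distribution $\nu_T$ of a pair $(p,\xi_T)$, where $p\in\mathbb R^m$ is bounded, such that

- $\nu_U$ is a marginal of $\nu_T$ whenever $U\subseteq T$;
- $\xi_T$ has the same distribution under $\nu_T$ and under $\pi$.

Its *value* is

$$\mathrm{val}(\nu):=\mathbb E_{\nu_\emptyset}\omega(p)+\frac Cn\sum_{s\in S}\mathbb E_{\nu_{\{s\}}}\big[\mu(\langle x_s,p\rangle)-\chi_s\,\beta(\langle x_s,p\rangle)\big].$$

**Lemma 5.** For every data set, every loss in Tab. 1, every $k$-local relaxation $\psi$ and every local coupling $\nu$ for $\pi$,

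$$\mathbb E_{\xi\sim\pi}\,\psi(0,y^\xi)\le\mathrm{val}(\nu).$$

We construct local couplings as follows. Take vectors $z_s\in\mathbb R^q$, and let $Z_T$ be the matrix with rows $z_s$, $s\in T$. Let $\Lambda:=\max_{|T|\le k}\|Z_T\|$, in the operator norm. For $0<\eta\le1/\Lambda$ and $|T|\le k$, the matrix

$$\begin{pmatrix}I_q&\eta Z_T^\top\\ \eta Z_T&I_T\end{pmatrix}$$

is positive semidefinite. Let $(g,u_T)$ be a centered Gaussian vector with this covariance. Put $p:=P(g)$ for a bounded measurable map $P$, and determine each $\xi_s$ from $u_s$ and an independent fair coin. The resulting distributions are consistent, and the $u_s$ are independent standard normal variables. We thus obtain a local coupling for a product distribution, which we call a *Gaussian coupling*.

The *standard rule* sets $\xi_s=*$ if $u_s>0$ and lets the coin choose the label otherwise. It yields a local coupling for $\pi_0$.

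The next lemma shows that a $q$-dimensional family of optimal classifiers forces a gap of order $\sqrt{q/k}$.

**Lemma 6.** For every $L\ge1$ there are $K\in\mathbb N$ and $c>0$ with the following property. Let $q\le k$. Let $(x,z)$ be a random pair, with $x$ bounded as in the respective setting and $z$ uniform on the unit sphere of $\mathbb R^q$. Let $P$ be a measurable map from $\mathbb R^q$ to the minimizers of

$$G(\theta):=\omega(\theta)+C\,\mathbb E\mu(\langle x,\theta\rangle).$$

Let $g\sim N(0,I_q)$ be independent of $(x,z)$, and put $B:=\beta(\langle x,P(g)\rangle)$. Suppose that, for some $A>0$ and all $N$,

$$\mathbb E[\langle z,g\rangle B]\ge A,\qquad \sqrt{\mathbb EB^2}\le LA,\qquad \rho_N\le LCA\sqrt{q/N}.\tag{2}$$

Then there is a data set of $Kk$ points on which every $k$-local relaxation has gap at least $c\,CA\sqrt{q/k}$.

### 4.1 An Instructive Example

**Theorem 7.** Let the data consist of $n/3$ copies of each of $e_1-e_2$, $e_2-e_3$ and $e_3-e_1$ in $\mathbb R^3$. Let $\ell$ be any loss in Tab. 1. Let $\omega=\frac12\|\cdot\|_2^2$ and $C>0$, or $\omega=\|\cdot\|_1$ and $C\ge8$. There is $c>0$ such that for every $k$ there are $\delta>0$ and $n_0$ with the following property. For $n\ge n_0$ and every $k$-local relaxation $\psi$,

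$$\Pr_{\xi\sim\pi_0}\Big[\psi(0,y^\xi)\le\mathrm{opt}(\xi)-\frac c{\sqrt k}\Big]\ge1-e^{-\delta n}.$$

We note two consequences:

- The point $(0,y^\xi)$ does not depend on $\psi$. By a union bound, the pointwise maximum of fewer than $e^{\delta n}$ $k$-local relaxations has gap at least $c/\sqrt k$.
- The gap is not caused by computational hardness. Here $\mathrm{opt}(\xi)$ is the least optimal value of eight convex problems in three variables.

### 4.2 L2 Regularization

**Theorem 8.** There is an absolute constant $c>0$ such that the following holds for the logistic and the hinge loss.

(a) For all $C>0$ and $k\ge1$,

$$c\ \le\ \frac{\Gamma_2(C,k)}{C\min\{1,\ \sqrt{C/k},\ C/\sqrt k\}}\ \le\ 3.$$

The lower bound is attained by $O(k)$ points in dimension $\lceil\min\{C,k\}\rceil+1$.

(b) $\Gamma_2(C,k)/(C\ell(0))\to1$ as $C/k\to\infty$.

This theorem quantifies the room for improvement:

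- As long as $k=O(1+C)$, no decomposition improves the worst-case gap of Shcherbatyi and Andres by more than a constant factor.
- For $C\ge1$ and small $\varepsilon$, guaranteeing a gap of $\varepsilon C$ takes $\Theta(C/\varepsilon^2)$ labels per summand.
- For fixed $C$, Theorem 3 shows that the optimal worst-case pointwise distance from $\phi^{**}$ is also $\Theta(k^{-1/2})$.

### 4.3 L1 Regularization

**Theorem 9.** There is an absolute constant $c>0$ such that, for the logistic and the hinge loss and all $C\ge8$, $k\ge1$ and $m\ge2$,

$$c\,C\min\Big\{1,\sqrt{\tfrac{\ln m}k}\Big\}\ \le\ \Gamma_1(C,k,m)\ \le\ C\min\Big\{1,\,4C\sqrt{\tfrac{\ln m}k}\Big\}.$$

The lower bound is attained by $O(k)$ points.

Unlike in the L2 setting, increasing $k$ does not make the gap vanish uniformly in the dimension.

## 5 Conclusion

For L2 regularization, the uniform decomposition is worst-case optimal up to a constant among all decompositions of the same arity. The same holds for L1 regularization with fixed $C\ge8$. In this sense, each summand must contain enough points to estimate the risk by itself.

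These bounds concern decompositions chosen before the partial labeling, as for a mixed integer program with a fixed objective. They do not cover decompositions chosen anew at every node. We also leave open the dependence of $\Gamma_1$ on $C$ and the best constant in Theorem 8(a), for which our proof gives a very small value.

## Appendix A. Proofs

Put $h_1(r):=\ell(r)$, $h_0(r):=\ell(-r)$ and $h_*(r):=\ell(|r|)$. Then

$$\mathrm{opt}(\xi)=\min_\theta\ \omega(\theta)+\frac Cn\sum_sh_{\xi_s}(\langle x_s,\theta\rangle),\qquad \mathbb E_{\pi_0}h_{\xi_s}=\mu.\tag{3}$$

We also use that a coordinate of a uniform unit vector in $\mathbb R^q$ has expected absolute value at least $\sqrt{2/(\pi q)}$.

### A.1 Proof of Lemma 2

Suppose that the minimizers of $f_N$ always lie in a fixed ball $\mathcal B$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction inequality for 1-Lipschitz functions (Ledoux and Talagrand, 1991) give

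$$\min f-\mathbb E\min f_N\le\mathbb E\sup_{\mathcal B}(f-f_N)\le2C\,\mathbb E\sup_{\theta\in\mathcal B}\Big\langle\frac1N\sum_i\sigma_ix_i,\theta\Big\rangle.$$

For a Euclidean ball of radius $R$ in the L2 setting, the last expectation is at most $R/\sqrt N$. For an L1 ball of radius $R$ in the L1 setting, it is at most $R\sqrt{2\ln(2m)/N}$.

In (b), $f_N$ is $\frac12\|\theta-v\|_2^2$ plus a $C$-Lipschitz function, for a fixed $v$. Its minimizers therefore lie within distance $C$ of $v$. In (a), minimizers satisfy $\omega(\theta)\le f_N(0)\le C$. These radii give the claims. ∎

### A.2 Proof of Theorem 3

The bound $C\ell(0)$ follows from $\psi_k\ge0$.

Fix $\xi$. A convex combination that represents a point of $F_\xi$ uses only vertices of $F_\xi$. Hence, on this face,

$$\phi_\tau^{**}\ge\min_\theta\ \omega(\theta)+\frac Ck\sum_ih_{\xi_{\tau_i}}(\langle x_{\tau_i},\theta\rangle).$$

Averaging over $\tau$, Lemma 2(a) and (3) give $\psi_k\ge\mathrm{opt}(\xi)-\rho_k$ on the face.

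For the pointwise bound, fix $(\theta,y)$ and let $F$ be the smallest face containing $y$. The point $(\theta,y)$ lies in the relative interior of $\mathbb R^m\times F$. So the restriction of $\phi^{**}$ to this set has a subgradient $(v,\frac Cnw)$ there. Define the 1-Lipschitz functions

$$\tilde h_s(r):=\min_b\ \ell((2b-1)r)-w_s(b-y_s),$$

where $b$ ranges over the labels that $F$ admits for $s$. Let

$$f(\theta'):=\omega(\theta')-\langle v,\theta'-\theta\rangle+\frac Cn\sum_s\tilde h_s(\langle x_s,\theta'\rangle),$$

and define $f_\tau$ likewise with the average over $\tau$. The subgradient inequality gives $\min f\ge\phi^{**}(\theta,y)$. For labelings in $F$, the function $\phi_\tau$ is at least $\min f_\tau$ plus an affine function that vanishes at $(\theta,y)$. Hence $\phi_\tau^{**}(\theta,y)\ge\min f_\tau$. Now apply Lemma 2(b). ∎

### A.3 Proof of Lemma 5

Given $p$ and $\xi$, define labelings $y^+$ and $y^-$ that agree with $\xi$ where $\xi_s\neq *$. Elsewhere, put $y_s^+:=\mathbf 1[\langle x_s,p\rangle\ge0]$ and $y_s^-:=1-y_s^+$. The midpoint of $(p,y^+)$ and $(-p,y^-)$ is $(0,y^\xi)$. Hence, for every $p$,

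$$d_j^{**}(0,y^\xi_{T_j})\le D_j(p,\xi_{T_j}):=\tfrac12d_j(p,y^+_{T_j})+\tfrac12d_j(-p,y^-_{T_j}).$$

As $\nu_{T_j}$ and $\pi$ agree on $\xi_{T_j}$, this gives $\mathbb E_\pi\psi(0,y^\xi)\le\sum_j\mathbb E_{\nu_{T_j}}D_j$.

At the two points, an unlabeled $s$ with $r=\langle x_s,p\rangle$ has average loss $\ell(|r|)=\mu(r)-\beta(r)$. A labeled $s$ has average loss $\frac12(\ell(r)+\ell(-r))=\mu(r)+\beta(r)$. Since $\omega$ is even, we have for all $p$ and $\xi$

$$\sum_jD_j(p,\xi_{T_j})=\omega(p)+\frac Cn\sum_s\big[\mu(\langle x_s,p\rangle)-\chi_s\beta(\langle x_s,p\rangle)\big].\tag{4}$$

Every function of $(p,\xi)$ has a unique expansion $\sum_{U,b}a_{U,b}(p)\mathbf 1[\xi_U=b]$ over $U\subseteq S$ and $b\in\{0,1\}^U$. A function of $(p,\xi_T)$ uses only sets $U\subseteq T$. For the functions in (4), all coefficients are measurable and bounded on the range of $p$.

On such expansions with $|U|\le k$, define a linear functional by integrating the term $(U,b)$ against $\nu_U$. By consistency, this functional equals $\mathbb E_{\nu_T}$ on functions of $(p,\xi_T)$. Applying it to (4) gives $\sum_j\mathbb E_{\nu_{T_j}}D_j=\mathrm{val}(\nu)$. ∎

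### A.4 Proof of Lemma 6

*A bound on $\Lambda$.* For $n\ge k$ independent uniform unit vectors $z_s\in\mathbb R^q$, we claim that

$$\mathbb E\Lambda\le1+6t,\qquad t:=\sqrt{k\ln(en/k)/q}.\tag{5}$$

Obtain $Z$ by normalizing the rows of a standard Gaussian matrix $W$. Then $\mathbb E[W\mid Z]=(\mathbb E\|g\|_2)Z$, and Hölder's inequality gives $\mathbb E\|g\|_2\ge q/\sqrt{q+2}$.

For $|T|=k$, the norm $\|W_T\|$ has mean at most $\sqrt q+\sqrt k$ and is sub-Gaussian about its mean with variance proxy 1 (Davidson and Szarek, 2001). There are at most $(en/k)^k$ such sets. By Jensen's inequality and the sub-Gaussian maximal inequality,

$$\mathbb E\Lambda\le\frac{\sqrt q+\sqrt k+\sqrt{2k\ln(en/k)}}{q/\sqrt{q+2}}\le\sqrt{1+2/q}\,\big(1+(1+\sqrt2)t\big).$$

Since $\sqrt{1+2/q}\le\min\{\sqrt3,1+t\}$, this proves (5).

*The data.* Draw $n=Kk$ independent copies $(x_s,z_s)$ of $(x,z)$. As $q\le k$, we have $t\ge1$ and $\mathbb E\Lambda\le7t$. Put $\eta:=1/(112L^2t)$. By Markov's inequality, the event $\mathcal G:=\{\eta\Lambda\le1\}$ fails with probability at most $1/(16L^2)$.

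On $\mathcal G$, use the Gaussian coupling with the standard rule. Given $g$, the variable $u_s$ has mean $\eta\langle z_s,g\rangle$ and variance $1-\eta^2$. Thus

$$\mathbb E[\chi_s\mid g]=\Psi(\kappa\langle z_s,g\rangle),\qquad \kappa:=\frac\eta{\sqrt{1-\eta^2}},\qquad \Psi(a):=\operatorname{erf}(a/\sqrt2).$$

Let $G_n(\theta):=\omega(\theta)+\frac Cn\sum_s\mu(\langle x_s,\theta\rangle)$. By Lemma 5, for data in $\mathcal G$, every $k$-local relaxation has gap at least $V_2-V_1$, where

$$V_1:=\mathbb E_gG_n(P(g))-\mathbb E_{\pi_0}\mathrm{opt}(\xi),\qquad V_2:=\frac Cn\sum_s\mathbb E_g\big[\Psi(\kappa\langle z_s,g\rangle)\,\beta(\langle x_s,P(g)\rangle)\big].$$

*The term $V_1$.* By (3), $V_1\ge0$. Averaging over the data and applying Lemma 2(a) gives $\mathbb EV_1=\min G-\mathbb E\,\mathrm{opt}(\xi)\le\rho_n$.

*The term $V_2$.* Identify $(x,z)$ with the first copy and put $w:=\langle z,g\rangle$. By exchangeability, $\mathbb E[\mathbf 1_{\mathcal G}V_2]=C\,\mathbb E[\mathbf 1_{\mathcal G}\Psi(\kappa w)B]$. Given the data, $w$ is standard normal. So Cauchy–Schwarz and (2) give

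$$\mathbb E[\mathbf 1_{\mathcal G}wB]\ge A-LA\sqrt{\Pr[\mathcal G^c]}\ge\tfrac34A,\qquad \mathbb E|w^3B|\le\sqrt{15}\,LA.$$

We have $|\Psi(a)-\sqrt{2/\pi}\,a|\le|a|^3/7$ and $\eta\le\kappa\le1/(56L^2)$. Therefore

$$\mathbb E[\mathbf 1_{\mathcal G}V_2]\ge C\kappa A\Big(\tfrac34\sqrt{2/\pi}-\tfrac{\sqrt{15}}7\kappa^2L\Big)\ge\tfrac12C\eta A.$$

Together with the last condition in (2), this yields

$$\mathbb E[\mathbf 1_{\mathcal G}(V_2-V_1)]\ge CA\sqrt{\frac qk}\left(\frac1{224L^2\sqrt{\ln(eK)}}-\frac L{\sqrt K}\right).$$

Choose $K$ so that the bracket is positive, and call the bracket $c$. Then some data set in $\mathcal G$ has $V_2-V_1\ge c\,CA\sqrt{q/k}$. ∎

### A.5 Proof of Theorem 7

*Two minimizers.* Let $r_1(\theta),r_2(\theta),r_3(\theta)$ be the scores of the three vectors, and let $G:=\omega+\frac C3\sum_i\mu(r_i)$. For all three losses, $\mu'(0)\le-\frac14$ and $\beta$ is strictly increasing on $[0,\infty)$. Under either assumption on $\omega$ and $C$, it follows that $G(te_1)<G(0)$ for small $t>0$. So the scores of a minimizer are not all zero.

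These scores sum to zero, so their absolute values are not all equal. Cyclic shifts of $\theta$ preserve $G$ and shift the scores. Hence there are minimizers $p^+$ and $p^-$ with

$$\Delta:=\beta(r_1(p^+))-\beta(r_1(p^-))>0.$$

Take $q=1$ and $\eta=1/\sqrt k$. Put $z_s=1$ for copies of the first vector and $z_s=0$ otherwise. Use $P(g)=p^{\operatorname{sgn}g}$ and the standard rule. For $z_s=1$, we have $\mathbb E[\chi_s\operatorname{sgn}g]=\frac2\pi\arcsin\eta\ge\frac2\pi\eta$. This Gaussian coupling $\nu$ therefore satisfies

$$\mathrm{val}(\nu)\le\min G-\frac{4c}{\sqrt k},\qquad c:=\frac{C\Delta}{12\pi}.$$

*Conditioning.* Let $\varepsilon>0$ be small, depending on $k$ but not on $n$ or $\psi$. By (3), $\mathrm{opt}(\xi)$ is a continuous function of the nine frequencies of the pairs $(x_s,\xi_s)$. It equals $\min G$ at their means. By Hoeffding's inequality, $\mathrm{opt}(\xi)\ge\min G-\varepsilon$ except with probability $e^{-\Omega(n)}$. It therefore suffices to show that

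$$\mathcal A:=\{\xi:\ \psi(0,y^\xi)>\min G-\varepsilon-c/\sqrt k\}$$

has probability less than $e^{-\varepsilon^2n}$.

Suppose otherwise. Choose a maximal set $J\subseteq S$ for which some $\zeta\in\{0,1,*\}^J$ satisfies

$$\pi_0(\mathcal A\mid\xi_J=\zeta)\ge e^{\varepsilon|J|}\pi_0(\mathcal A).$$

Then $|J|\le\varepsilon n$. Let $\pi^J:=\pi_0(\cdot\mid\xi_J=\zeta)$ and $\pi':=\pi^J(\cdot\mid\mathcal A)$, and let a subscript $T$ denote the marginal on $T$. Maximality and Bayes' rule give

$$\pi'_T\le e^{\varepsilon|T|}\pi^J_T\qquad\text{for all }T\subseteq S\setminus J.\tag{6}$$

Both sides of (6) involve probability distributions, so $\pi'_T\ge\pi^J_T-(e^{\varepsilon k}-1)$ pointwise for $|T|\le k$. Every atom of $\pi_T^J$ has mass at least $4^{-k}$. For small $\varepsilon$, we obtain $\pi'_T\ge\frac12\pi^J_T$. This extends to sets $T$ that meet $J$, where both distributions are fixed to $\zeta$.

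*A local coupling for $\pi'$.* Obtain $\nu^J$ from $\nu$ by overwriting the states in $J$ with $\zeta$. Under $\tilde\nu_T$, let $p=p^+$ and let $\xi_T$ have the distribution $2\pi'_T-\pi^J_T$. Then $\nu':=\frac12(\nu^J+\tilde\nu)$ is a local coupling for $\pi'$.

Since $|J|\le\varepsilon n$, we have $\mathrm{val}(\nu^J)\le\mathrm{val}(\nu)+O(\varepsilon)$. By (6), $\mathbb E_{\tilde\nu}\chi_s=O(\varepsilon)$ for $s\notin J$, so $\mathrm{val}(\tilde\nu)\le\min G+O(\varepsilon)$. The implied constants depend only on $\ell$, $\omega$ and $C$. Lemma 5 gives

$$\mathbb E_{\pi'}\psi(0,y^\xi)\le\min G-2c/\sqrt k+O(\varepsilon).$$

For small $\varepsilon$, this contradicts the fact that $\pi'$ is supported on $\mathcal A$. ∎

### A.6 Proof of Theorem 8(a)

The upper bound follows from Theorem 3.

For $0<\lambda\le1$, the objective with constant $C$ and features $\lambda x_s$, evaluated at $\theta/\lambda$, is $\lambda^{-2}$ times the objective with constant $\lambda^2C$ and features $x_s$, evaluated at $\theta$. So $\Gamma_2(C,k)/C$ is non-decreasing in $C$, and it suffices to prove the lower bound for $C\le k$.

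Let $q:=\lceil C\rceil\le k$ and $m:=q+1$. Let $x=(a,x')\in\mathbb R\times\mathbb R^q$ be uniform on the half $a\ge0$ of the unit sphere, and put $z:=x'/\|x'\|_2$. As $\mu$ is even, $G$ is invariant under rotations. Let $R$ be the norm of a minimizer. The radial right derivative there is non-negative, so (1) gives

$$0\le R-\frac C4\sqrt{\frac2{\pi m}}+\frac{CR}{2m}.$$

With $C\le m\le3\max\{1,C\}$, this implies $R\ge\min\{C,\sqrt C\}/14$.

Define $P(g):=\frac R{\sqrt2}(1,g/\|g\|_2)$ for $g\neq0$. It has norm $R$ and thus minimizes $G$. With $b:=\langle x',g\rangle/\|g\|_2$, the score is $\langle x,P(g)\rangle=R(a+b)/\sqrt2$.

The quantity $\langle z,g\rangle$ has the sign of $b$ and absolute value at least $\|g\|_2|b|$. Pairing $g$ with $-g$ and using $\beta'\ge\frac14$, we obtain

$$\begin{aligned}\mathbb E[\langle z,g\rangle B]&=\tfrac12\,\mathbb E\Big[|\langle z,g\rangle|\Big(\beta\big(\tfrac R{\sqrt2}(a+|b|)\big)-\beta\big(\tfrac R{\sqrt2}(a-|b|)\big)\Big)\Big]\\&\ge\frac R{4\sqrt2}\,\mathbb E\big[\|g\|_2\min\{a^2,b^2\}\big].\end{aligned}$$

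Given $g$, the pair $(a^2,b^2)$ is distributed as two squared coordinates of a uniform unit vector in $\mathbb R^m$. The smaller of two independent squared standard normal variables has mean $1-2/\pi$. By homogeneity, $\mathbb E[\min\{a^2,b^2\}\mid g]=(1-2/\pi)/m$. With $\mathbb E\|g\|_2\ge\sqrt{2q/\pi}$ and $m\le2q$, the first condition in (2) holds for

$$A:=\frac R{40\sqrt q}.$$

Moreover, $\beta(r)\le|r|/2$ gives $\sqrt{\mathbb EB^2}\le R/(2\sqrt m)\le20A$. Finally, $\rho_N\le40CR/\sqrt N=1600\,CA\sqrt{q/N}$. Lemma 6 with $L=1600$ yields a gap of at least an absolute constant times $C\min\{C,\sqrt C\}/\sqrt k$. ∎

### A.7 Proof of Theorem 8(b)

Fix $\varepsilon\in(0,\frac1{16})$ and let $w$ be standard normal. Choose $M\ge1$ with $\mathbb E\ell(M|w|)\le\varepsilon$. Put

$$\gamma:=\frac\varepsilon{8M},\qquad\alpha:=\frac{\varepsilon\gamma}4,\qquad D:=\frac M\alpha,\qquad m=q:=\Big\lfloor\frac{2\varepsilon C}{D^2}\Big\rfloor,\qquad n:=\Big\lceil\frac{8C}{\varepsilon^2}\Big\rceil.$$

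Draw $n$ independent uniform unit vectors $z_s\in\mathbb R^q$. Independently, declare each $s$ *long* with probability $\varepsilon$ and *short* otherwise. Set $x_s:=z_s$ for long points and $x_s:=\alpha z_s$ for short ones.

If $s$ is long and $|u_s|\le\gamma$, let a coin choose its label. Otherwise, put $\xi_s:=*$. We have $\gamma/2\le\Pr[|w|\le\gamma]\le\gamma$.

*The optimum is large.* Let the $u_s$ be independent standard normal variables. A short point has loss at least $\ell(0)-\alpha|\langle z_s,\theta\rangle|$. A randomly labeled long point has expected loss at least $\frac12|\langle z_s,\theta\rangle|$, because $\ell(-|r|)\ge|r|$. So, for every $\theta$, the expected loss of a point is at least

$$(1-\varepsilon)\ell(0)+(\varepsilon\gamma/4-\alpha)\,\mathbb E|\langle z_s,\theta\rangle|=(1-\varepsilon)\ell(0).$$

As $\rho_n\le\varepsilon C$, Lemma 2(a) gives $\mathbb E\,\mathrm{opt}(\xi)\ge C\ell(0)-2\varepsilon C$, where the expectation includes the data.

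*The relaxation is small.* Put $\eta:=\sqrt{1-\gamma^2}$. As $C/k\to\infty$, we have $k\ln(en/k)/q\to0$. Apply (5) and Markov's inequality to $\Lambda-1\ge0$. For large $C/k$, the event $\mathcal G:=\{\eta\Lambda\le1\}$ has probability at least $1-\varepsilon$.

On $\mathcal G$, use the Gaussian coupling with $P(g):=Dg$ if $\|g\|_2^2\le q/\varepsilon$, and $P(g):=0$ otherwise. The second case has probability at most $\varepsilon$. The value has three kinds of terms:

- The regularizer satisfies $\mathbb E\omega(p)\le D^2q/2\le\varepsilon C$.
- A short point has expected loss at most $\mathbb E\ell(M|w|)+\varepsilon\le2\varepsilon$.
- For a long point, $\langle z_s,g\rangle=\eta u_s+\gamma w'$ with $w'$ standard normal and independent of $u_s$. Its loss is at most $1+\mathbf 1[|u_s|\le\gamma]\,D\gamma(1+|w'|)$. The mean of this is at most $1+2D\gamma^2=2$.

Thus the value is at most $V:=3\varepsilon C+2C\cdot(\text{fraction of long points})$, and $\mathbb EV\le5\varepsilon C$. Since $\mathrm{opt}\le C$,

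$$\mathbb E\big[\mathbf 1_{\mathcal G}\big(\mathbb E_\xi\mathrm{opt}(\xi)-V\big)\big]\ge C\ell(0)-8\varepsilon C>0.$$

By Lemma 5, on some data set in $\mathcal G$, every $k$-local relaxation has at least this gap. As $\varepsilon$ is arbitrary and $\Gamma_2\le C\ell(0)$, the claim follows. ∎

### A.8 Proof of Theorem 9

The upper bound follows from Theorem 3.

Scaling the features as in A.6, now with the factor $\lambda^{-1}$ and the constant $\lambda C$, shows that $\Gamma_1/C$ is non-decreasing in $C$. So we may take $C=8$. Let $q:=\min\{k,\lfloor\log_2m\rfloor\}$. We may also take $m=2^q$. Indeed, additional zero features leave $\mathrm{opt}$ unchanged, and restricting the summands to a subspace can only increase their envelopes there.

Index the features by $b\in\{-1,1\}^q$. Let $z$ be a uniform unit vector in $\mathbb R^q$ and let $\sigma_b$ be independent random signs. Define

$$x_b:=\sigma_ba_b,\qquad a_b:=\begin{cases}1&\text{if }\langle z,b\rangle>0,\\ 15/16&\text{otherwise.}\end{cases}$$

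We first show that $G$ has a minimizer on every coordinate axis. Given $\theta$, let $b$ maximize $|\theta_b|$, and put $\Delta:=\|\theta\|_1-|\theta_b|$. Then

$$t:=\mathbb E|\langle\sigma,\theta\rangle|\le\|\theta\|_2\le\sqrt{|\theta_b|\,\|\theta\|_1}\le\|\theta\|_1-\Delta/2.$$

The score $\langle x,\theta\rangle$ differs from $a_b\langle\sigma,\theta\rangle$ by at most $\Delta/16$. As $\mu$ is 1-Lipschitz and convex on $[0,\infty)$, Jensen's inequality over $\sigma$ gives

$$G(\theta)\ge\|\theta\|_1-\Delta/2+8\,\mathbb E\mu(a_bt)\ge G(te_b).$$

The value $G(te_b)$ does not depend on $b$. So there is $R\ge0$ such that all $Re_b$ minimize $G$. By (1), the right derivative at $R$ satisfies $0\le1-\frac{15}8+4R$, whence $R\ge\frac7{32}$.

Put $P(g):=Re_b$ with $b:=\operatorname{sgn}g$, taken coordinatewise. Almost surely, $B=\beta(Ra_b)$ is a constant plus

$$\tfrac12\big(\beta(R)-\beta(15R/16)\big)\operatorname{sgn}\langle z,b\rangle.$$

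By (1), the coefficient of the sign is at least $R/128$. Since $\mathbb E[g\mid b]=\sqrt{2/\pi}\,b$,

$$\mathbb E\big[\langle z,g\rangle\operatorname{sgn}\langle z,b\rangle\big]=\sqrt{2/\pi}\ \mathbb E|\langle z,b\rangle|\ge2/\pi.$$

The first condition in (2) therefore holds for $A:=R/256$, which is bounded below by an absolute constant. Moreover, $0\le B\le R/2=128A$ and $\rho_N\le128\sqrt{3q/N}$. So (2) holds with an absolute constant $L$. Lemma 6 gives a gap of at least an absolute constant times $\sqrt{q/k}$, as claimed. ∎
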